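# Decoding Regions and Functional Thresholds of the Noisy Min-Sum Decoder on Multi-Edge-Type Ensembles: A Universality Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask which asymptotic behaviors are possible for a finite-precision Min-Sum decoder with noisy adders. We fix one decoder, with messages of at least three bits, unit channel scale factor, reliable comparators, small rational gate error probabilities and nonzero adder noise. We then let the code range over multi-edge-type LDPC ensembles with punctured and shortened bits. Consider the binary symmetric channels on which density evolution reaches a given small target error rate. On a fixed interval of small crossover probabilities, above twice the target, the sets that arise in this way are exactly the effectively open sets. Each of them occurs at a design rate close to 1/2, and outside the prescribed set the decoder leaves the channel error rate essentially unchanged. Every left-computable number in this interval, including uncomputable ones, is both the target-BER threshold and the functional threshold of some ensemble. The proof shows that saturation in nested adders allows exactly one-way communication along the edges of a Tanner graph.

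## I. Introduction

Error correction with unreliable components goes back to Taylor [1] and Kuznetsov [2]. Varshney [3] extended density evolution to noisy message-passing decoders, and replaced the classical threshold by a threshold for a target bit error rate (BER). Min-Sum (MS) decoding with unreliable memories was analyzed in [4]. Kameni Ngassa, Savin, Dupraz and Declercq [5] modeled faults in the individual arithmetic operations of the MS decoder. They also introduced the *functional threshold*, later used for decoder design in [6].

The numerical results of [5] are hard to fit into the usual picture of iterative decoding. The error probability may oscillate, a tiny amount of noise may improve the threshold, and the decoder may stay on a plateau for a long time before it succeeds. For one plateau, persistence was checked over $5\times10^5$ iterations, but no proof was available. For Belief-Propagation, monotonicity under channel degradation makes the decoding region an interval, whose endpoint can be computed [7]. It is natural to ask what remains of this structure for the noisy MS decoder.

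One constraint is immediate. If the error probability falls below a target at some iteration, a finite computation proves this for a whole interval of channels. The decoding region is therefore the union of a list of intervals that a program can print. In this work we prove that there is no other constraint. The result holds for multi-edge-type ensembles, for the decoder of [5] with unit scale factor, reliable comparators and weak noise, and on an interval of small crossover probabilities above twice the target. In this range the same decoder can fail on exactly one channel, or on a Cantor set of channels, and its functional threshold can be an uncomputable number. We also characterize the possible error curves, up to a small additive error.

Chaotic behavior of iterative decoders was studied in [8]. Robust computation by polynomial differential equations was developed in [9]. Recent results of this kind concern Lyapunov stability [10], orbits of polynomial maps [11], and reaction-diffusion equations [12], the last through a polynomial system that tolerates forcing. In our problem the update rules are prescribed, the state is a finite probability vector, and every edge carries messages in both directions. We borrow Matiyasevich's theorem [13], trigonometric integrality tests as in [14], stabilized quadratization as in [15], and the AND/OR amplifiers of [16], [17]. The main new tool is a subgraph that transmits information in one direction only.

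The paper is organized as follows. Section II recalls the ensembles and the decoder, and Section III states the results. Section IV builds the elementary components, Section V programs them, and Section VI analyzes the complete ensemble. Section VII concludes the paper.

## II. LDPC Ensembles and the Noisy Min-Sum Decoder

### A. Multi-Edge-Type Ensembles

An *ensemble* [18] consists of finitely many edge types and node types. Each node type has a positive rational *weight* and a prescribed number of sockets of each edge type. For each edge type, variable and check sockets have the same total weight. A Tanner graph is sampled by taking nodes in proportion to their weights and matching the sockets of each type uniformly at random.

A variable-node is *transmitted*, *punctured*, or *shortened* (fixed to zero and not sent). The *design rate* is the weight of non-shortened variable-nodes, minus that of check-nodes, divided by the weight of transmitted nodes.

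### B. Noisy Min-Sum Decoding

We use the decoder of [5]. Fix integers $\tilde q>q\ge3$, and put $Q=2^{q-1}-1$ and $\tilde Q=2^{\tilde q-1}-1\ge 2Q+1$. The channel is the binary symmetric channel with crossover probability $\varepsilon$, and the scale factor is $1$. By symmetry we assume that the all-zero codeword is sent. The a priori value $\gamma$ of a transmitted node is then $-1$ with probability $\varepsilon$ and $+1$ otherwise. It is $0$ for a punctured node and $Q$ for a shortened node.

Variable-to-check messages start from $\alpha^{(0)}=\gamma$. Iteration $\ell\ge1$ consists of the following steps.

- **CN-processing.** The message $\beta^{(\ell)}$ on an edge has the minimum magnitude and the product of the signs of the messages $\alpha^{(\ell-1)}$ on the other edges. Comparators are reliable. Each XOR-gate fails with probability $p_x$.
- **VN-processing.** The value $\gamma$ and the messages $\beta^{(\ell)}$ on the other edges are added one at a time, in uniformly random order. Each partial sum is saturated to $[-\tilde Q,\tilde Q]$ and then corrupted with probability $p_a$. The result, saturated to $[-Q,Q]$, is $\alpha^{(\ell)}$. A node of degree one simply sends $\gamma$.
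- **AP-update.** The a posteriori value is the sum of $\gamma$ and all incoming messages, computed with the same adders.

A *full-depth* fault replaces a partial sum by a uniformly chosen different value. A *sign-preserving* fault replaces its magnitude by a uniformly chosen different magnitude, with a random sign if the sum was zero. Either model may be used. We write $p=\max(p_a,p_x)$.

### C. Error Probability and Thresholds

Density evolution computes the law of each message for each edge type, treating the inputs of a node as independent. Let $P_e^{(\ell)}(\varepsilon)$ be the probability that the a posteriori value is negative, plus half the probability that it is zero, averaged over transmitted nodes. Let $P_e^{(\infty)}$ denote its limit, when it exists.

*Definition 1:* For a target $\eta>0$, the *decoding region* is $\{\varepsilon:\inf_\ell P_e^{(\ell)}(\varepsilon)<\eta\}$. Following [3], [5], the *$\eta$-threshold* is the supremum of the $\chi$ such that $P_e^{(\infty)}$ exists and is less than $\eta$ on $[0,\chi]$. The *functional threshold* is the supremum of the $\chi$ such that $P_e^{(\infty)}$ exists and is Lipschitz on $[0,\chi]$, with an increasing local Lipschitz constant.

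## III. Main Results

*Definition 2:* A subset of an interval $I$ is *effectively open* if it equals $I\cap\bigcup_j I_j$ for a recursively enumerable list of open intervals with rational endpoints. A real number is *left-computable* if it is the limit of a computable increasing sequence of rationals. A function $F$ is *upper semicomputable* if the sets $\{F<r\}$ are effectively open, uniformly in the rational $r$.

**Theorem 1.** *Fix $\tilde q>q\ge3$ and one of the two adder error models. There is a rational $\varepsilon_1\in(0,1/4]$ such that, for every rational $\eta\in(0,\varepsilon_1/2)$, there is $p_0>0$ with the following property.*

*Let $0<p_a\le p_0$ and $0\le p_x\le p_0$ be rational, and let $U$ be effectively open in $[0,\varepsilon_1]$. Then there is an ensemble, with design rate within $\eta$ of $1/2$, for which $P_e^{(\infty)}$ exists on $[0,\varepsilon_1]$ and:*

*(a) $P_e^{(\infty)}(\varepsilon)<\eta$ for $\varepsilon\in U$;*

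*(b) $|P_e^{(\ell)}(\varepsilon)-\varepsilon|<\eta$ for $\varepsilon\in[0,\varepsilon_1]\setminus U$ and all $\ell\le\infty$;*

*(c) on $U$, $P_e^{(\infty)}$ coincides with a $C^2$ function on $[0,\varepsilon_1]$ whose first two derivatives are positive.*

*The ensemble can be computed from $p_a$, $p_x$ and a program enumerating $U$.*

The constant $p_0$ does not depend on $U$, so a single decoder realizes all these sets. In the corollaries, the decoder and $\eta$ are fixed as in Theorem 1.

**Corollary 1 (decoding regions).** *A subset of $(2\eta,\varepsilon_1]$ is the intersection of this interval with the decoding region of some ensemble if and only if it is effectively open.*

*Proof.* Each $P_e^{(\ell)}$ is a computable rational polynomial in $\varepsilon$, so $\bigcup_\ell\{P_e^{(\ell)}<\eta\}$ is effectively open. The converse follows from (a) and (b). □

**Corollary 2 (thresholds).** *Every left-computable $\tau\in(2\eta,\varepsilon_1]$ is both the $\eta$-threshold and the functional threshold of some ensemble. No algorithm distinguishes ensembles with $\eta$-threshold at most $2\eta$ from those with $\eta$-threshold at least $\varepsilon_1$.*

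*Proof.* Take $U=[0,\tau)$. By (a) and (b), the $\eta$-threshold is $\tau$ and $P_e^{(\infty)}$ is discontinuous at $\tau$. By (c), the decoder is functional on $[0,\chi]$ for every $\chi<\tau$. For the second claim, let $U$ be $[0,\varepsilon_1]$ if a given Turing machine halts, and empty otherwise. □

The same argument shows that no computable function of the ensemble bounds the length of a plateau that eventually ends in successful decoding.

**Corollary 3 (error curves).** *For every ensemble, $\inf_\ell P_e^{(\ell)}$ is upper semicomputable. Conversely, let $F$ be upper semicomputable on $[0,\varepsilon_1]$, with $0\le F(\varepsilon)\le\varepsilon$. Then there is an ensemble for which both $\inf_\ell P_e^{(\ell)}$ and $P_e^{(\infty)}$ are within $2\eta$ of $F$ on this interval.*

*Proof.* The first claim is proved as in Corollary 1. For the second, choose an integer $K>\varepsilon_1/\eta$ and apply Theorem 1 to the sets $U_j=\{F(\varepsilon)<j\varepsilon/K\}$, $1\le j\le K$. Take the disjoint union of the resulting ensembles, with equal transmitted weights. For $\varepsilon>0$, exactly $\lfloor KF(\varepsilon)/\varepsilon\rfloor$ of them are in case (b). □

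The ensemble in Theorem 1 is a $(5,10)$-regular code whose check-nodes are silenced by a few punctured nodes, called *keys*. A small auxiliary graph, driven by adder noise, searches for an interval of $U$ that contains $\varepsilon$. If it finds one, it reveals the keys.

## IV. Elementary Components

Throughout this section, $p_a>0$ and $p$ is small in terms of $q$ and $\tilde q$.

### A. Modules

The *activity* of a message is the probability that it is nonzero. A message is *ternary* if it lies in $\{-1,0,1\}$, and *balanced* if its law is invariant under negation. A punctured node with balanced inputs has a balanced output. The activity of a check output is the product of the input activities. This output is ternary if one input is ternary, and balanced if one input is balanced, whatever the value of $p_x$.

A *module* is a finite tree of nodes with some dangling edges. Internal edges have private types, while dangling edges have types shared with the rest of the graph. A module may involve independent random choices with rational probabilities. This means that every outcome is included in the ensemble, with weight proportional to its probability. The *size* of a module is its number of nodes.

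We use the following elements.

- A *dead check* has two punctured neighbors of degree one. All its outputs are zero. We allow parallel edges to a dead check inside a module.
- A *clipped check* has a private transmitted neighbor of degree one. Its other outputs are ternary.
- A *noise leaf* sends a balanced message of activity exactly $3/4$ for $\ell\ge1$. To build it, join a punctured node to a dead check by $d_0$ edges. Its output results from $d_0$ noisy additions of zero. As $d_0\to\infty$, its activity tends to $1-1/(2\tilde Q+1)$ or $1-1/(\tilde Q+1)$, depending on the model, and both exceed $3/4$. Take $d_0$ large, and mix this node with a punctured node of degree one. The size is bounded independently of $p_a$.
- A *source* is a clipped check with a noise leaf and one further edge. For $\ell\ge2$, it sends a balanced ternary message of activity $3/4$.
- A *sensor* is a transmitted node with one output edge, joined through a check of degree two to a transmitted node of degree one. For $\ell\ge1$, its activity is a nonconstant affine function of
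$$\kappa=2\varepsilon(1-\varepsilon),$$
with rational coefficients. For $p=0$ this activity is $1-\kappa$.

### B. One-Way Transmission

**Proposition 1.** *There is a rational $\sigma>0$, independent of $p$, and there are two modules of bounded size, called the positive and the negative diode, with the following properties. A diode has an input edge on a check-node and an output edge on a variable-node.*

*(i) If the input $\alpha^{(\ell)}$ has activity $x$ and $\ell\ge1$, then the output $\alpha^{(\ell+2)}$ has activity $b_\pm\pm\sigma x$, with $b_\pm$ rational.*

*(ii) If the messages entering through the output edge are balanced and ternary, so are those returned on the input edge. For $\ell\ge4$, the activity of the returned message $\beta^{(\ell)}$ is a rational constant, independent of all entering messages.*

*Proof.* Consider a chain made of a clipped check, a punctured node with $k_1$ sources, a check of degree two, and a punctured node with $k_2$ sources. By symmetry, the probability of a nonzero output depends only on whether the input is nonzero. The forward activity is therefore affine in $x$, with some slope $s(k_1,k_2)$. The backward activity is affine with slope $s(k_2,k_1)$.

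We compute these slopes for $p=0$, keeping the source activity equal to $3/4$. We have $s(0,0)=1$ and $s(1,0)=s(0,1)=-1/8$. We claim that, for $n=2\tilde Q-1$,
$$s(1,n)-s(n,1)=\frac{(3/8)^{n+1}}{n+1}.\tag{1}$$

Let $W(a,b)$ be the probability that a node with $n$ sources maps the input $a$ to the output $b$. Conditioning on the single source of the other node gives
$$s(1,n)-s(n,1)=\tfrac38\big[2W(1,0)-2W(0,1)+W(1,1)+W(1,-1)-W(0,0)-W(2,0)\big].$$
Without saturation of partial sums, each of these terms would be given by one even function of $b-a$, and the bracket would vanish. It remains to count the outcomes that saturate.

No outcome saturates at both ends. To saturate and then finish at $b$, an outcome needs at least the following number of nonzero source messages.

| Last saturation | Number needed |
|---|---|
| upper end, when or after $a$ is added | $2\tilde Q+1-(a+b)$ |
| upper end, before $a$ is added | $2\tilde Q+1+(a-b)$ |
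| lower end, before $a$ is added | $2\tilde Q+1-(a-b)$ |
| lower end, when or after $a$ is added | $2\tilde Q+1+(a+b)$ |

To leave the range and finish at $b$ in unsaturated arithmetic, one more message is needed. This is impossible for our six pairs, since $|a\pm b|\le2$. Hence saturation only adds outcomes, and only in two cases.

- If $a+b=2$, the sources give $\tilde Q+1-a$ values $+1$ followed by $\tilde Q-b$ values $-1$. There are $\tilde Q+2-a$ admissible positions for $a$.
- If $a-b=2$, they give $\tilde Q+1$ values $-1$ followed by $\tilde Q-2$ values $+1$. There are $\tilde Q-1$ admissible positions for $a$.

Each such outcome has probability $(3/8)^n/(n+1)$. The terms $W(1,1)$, $W(1,-1)$ and $W(2,0)$ gain respectively $\tilde Q+1$, $\tilde Q-1$ and $2\tilde Q-1$ outcomes. Since $(\tilde Q+1)+(\tilde Q-1)-(2\tilde Q-1)=1$, this proves (1).

The four chains $(0,0)$, $(1,0)$, $(1,n)$ and $(n,1)$ give four pairs of forward and backward slopes. Two lie on the diagonal, on opposite sides of the origin. By (1), the other two lie on opposite sides of the diagonal. The origin is thus interior to their convex hull.

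The slopes are rational polynomials in $p_a$. For some fixed $\sigma>0$ and all small $p$, the points $(\pm\sigma,0)$ are therefore rational convex combinations of the four pairs. The diodes are the corresponding mixtures of chains. □

The output of a diode will always be attached to a clipped check with a noise leaf, so that the hypothesis of (ii) holds.

### C. Registers

A *register* is an edge type whose variable sockets all belong to punctured nodes with three edges of that type. The check outputs on a register will always be balanced and ternary. If their activity is $y$, the variable outputs are balanced and have activity $x=V(y)$. Here $V$ is a rational quadratic polynomial, equal to $2y-\frac32y^2$ for $p=0$.

Assign a fraction $c_2$ of the check sockets to clipped checks with three register edges. Assign a fraction $c_1$ to clipped checks with two register edges, a fraction $\frac43c_0$ to sources, and the rest to dead checks. Then, for $\ell\ge1$,
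$$y^{(\ell+1)}=C(x^{(\ell)}),\qquad C(x)=c_0+c_1x+c_2x^2 .$$

Put $x_*=V(1/6)$. For an *ordinary register*, choose $C$ so that $C(x_*)=1/6$, $(V\circ C)'(x_*)=1$ and $(V\circ C)''(x_*)=0$. For a *latch*, add $(x-x_*)^2/9$ to this polynomial. For $p=0$ we have $x_*=7/24$, and $(c_0,c_1,c_2)$ equals
$$\left(\tfrac{13}{1296},\tfrac{11}{27},\tfrac49\right)\quad\text{and}\quad\left(\tfrac{101}{5184},\tfrac{37}{108},\tfrac59\right)$$
respectively. In both cases the coefficients are positive and $\frac43c_0+c_1+c_2<1$. These choices are therefore feasible, with slack, for small $p$.

In the centered variable $a=x-x_*$, the two recursions are
$$f(a)=a-a^3(k_3+k_4a),\qquad f_L(a)=a+a^2R(a).\tag{2}$$
As $p\to0$, we have $(k_3,k_4)\to(\frac89,\frac8{27})$, and the quadratic polynomial $R$ tends to $\frac16-\frac{10}9a-\frac{25}{54}a^2$.

We attach further modules by reassigning check sockets. The fraction reassigned is the *load* of the register. The constant returned by a diode is compensated by removing sources. There is $L_0>0$, independent of $p$, such that any load up to $L_0$ is feasible and gives
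$$-\tfrac3{10}<a^{(\ell)}<-\tfrac15\qquad(0\le\ell\le3)\tag{3}$$
for both kinds of register. This follows by continuity from the first three iterations at $p=0$ and zero load.

**Proposition 2.** *Let $\varphi$ be a rational polynomial in $\kappa$ and in the vector $\mathbf x$ of register activities. For all small rational $\delta>0$, modules with weights proportional to $\delta$ change the recursion of a chosen register into*
$$y^{(\ell+1)}=C(x^{(\ell)})+\delta\varphi(\mathbf x^{(\ell-2)},\kappa)\qquad(\ell\ge3).$$
*For $\ell\ge3$, the other recursions are unchanged. Several such couplings may be combined, as long as all loads are at most $L_0$.*

*Proof.* Take a clipped check with a noise leaf, one edge of the chosen register, and the outputs of several diodes. Each diode is fed by a register or by a private sensor. The check sends the activity $\frac34\prod_j(b_\pm\pm\sigma x_j)$ to the chosen register.

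The leading monomial of this product can have either sign. By induction on the degree, $\varphi$ is a nonnegative rational combination of such products, plus a constant. The constant is supplied by adjusting the sources. By Proposition 1(ii), the registers feeding the diodes receive only constants, which are compensated in the same way. □

## V. Programming Density Evolution

In this section $U$ is fixed, and constants may depend on $U$ and on the decoder. They are all obtained by bounding polynomials and their derivatives on boxes, so they are computable.

### A. A Flow That Searches for the Channel

Density evolution will follow a differential equation only approximately. We therefore need a system that tolerates errors.

**Proposition 3.** *From $U$ one can compute a rational vector field $g$ of degree at most two on some $\mathbb R^K$, a rational polynomial $A(z,\kappa)$ that is affine in $z$, and rationals $\rho,Z>0$, with the following property. Let $z$ be a piecewise $C^1$ curve on $[0,S)$, with*
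$$\|z(0)-\mathbf 1\|\le\rho,\qquad\|\dot z-g(z)\|\le\rho e^{-s/2}.$$
*Then $\|z\|\le Z$. If $\varepsilon\in[0,\varepsilon_1]\setminus U$, then $A(z(s),\kappa)\le0$ for all $s$. If $\varepsilon\in U$ and $S=\infty$, then $\limsup_{s\to\infty}A(z(s),\kappa)>0$.*

*Proof.* **Step 1: Diophantine description.** Cut the intervals defining $U$ at $1/2$, and map them by $\varepsilon\mapsto\kappa$. Let $\mathcal R$ be the set of integer pairs $(n_1,n_2)$, with $n_1\ge1$, such that $\{\kappa:|n_1\kappa-n_2|<1\}$ lies in one of the resulting intervals. If some pair in $\mathcal R$ satisfies $|n_1\kappa-n_2|<1$, then $\varepsilon\in U$. If $\varepsilon\in U$, some pair in $\mathcal R$ satisfies $|n_1\kappa-n_2|\le1/2$.

Matiyasevich's theorem [13] states that every recursively enumerable set of integer tuples is a projection of the integer zero set of an integer polynomial, computable from the enumeration. Let $P(n_1,\dots,n_k)$ be such a polynomial for $\mathcal R$, with $k\ge3$ and degree $d\ge1$. Let $P^h(n_0,\dots,n_k)$ be its homogenization.

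**Step 2: a polynomial system.** Put $M=k+9$. We use real variables $\omega,r,\xi$ and complex variables $c,v_j,S_j$, for $0\le j\le k$. Write $u_j=\operatorname{Re}v_j$, and consider
$$\begin{aligned}
\dot\omega&=-\omega^M, & \dot r&=r(\operatorname{Re}c-r)+\omega^{11},\\
\dot c&=i\omega^5c+(1-|c|^2)c, & \dot\xi&=-\omega^4\xi^2+r(1-\xi),\\
\dot v_j&=i\omega^{7+j}v_j+(1-|v_j|^2)v_j,\qquad & \dot S_j&=i\omega^4u_jS_j+r(1-S_j).
\end{aligned}\tag{4}$$
Initially $\omega$ is a small rational $\omega_0$, and all other variables equal $1$. We allow an initial error $\omega_0^{M+1}$ in each variable, and an error $\omega_0^{M+1}e^{-s/2}$ in each equation. The constants in Steps 2–4 do not depend on $\omega_0$.

As long as $-2\omega^M\le\dot\omega\le-\omega^M/2$, the errors are at most $2\omega^{M+1}$. This in turn preserves the bounds on $\dot\omega$. In particular $\omega\to0$, and $\omega$ changes by a factor $1+O(\omega)$ over any time $O(\omega^{-7-k})$.

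The moduli of $c$ and $v_j$ are $1+O(\omega^{M+1})$. Their arguments increase at rates $\omega^5(1+O(\omega))$ and $\omega^{7+j}(1+O(\omega))$. Checking the signs of the derivatives on the boundaries gives
$$\omega^{11}/4\le r\le2,\qquad0\le\xi\le2,\qquad|S_j|\le2.$$

**Step 3: one turn of $c$.** Consider a passage of $\arg c$ through $[\pi/6,5\pi/6]$ modulo $2\pi$. Let $s_*$ be the time at which $\arg c=\pi/2$. Freeze $\omega$ and $u_j$ at their values at $s_*$, and put $t=\omega^4\max(s-s_*,0)$. We claim that, throughout the passage,
$$\xi=\frac1{1+t}+O(\omega),\qquad S_j=e^{iu_jt}+O(\omega).\tag{5}$$

First let $s\le s_*$. On $[s-\omega^{-3},s]$, the integral of $\operatorname{Re}c$ is at least $1/(4\omega)$. Since $(\log r)'\ge\operatorname{Re}c-r$, the integral of $r$ is at least $1/(4\omega)-O(\log(1/\omega))$. The terms containing $r$ therefore bring $\xi$ and $S_j$ within $O(\omega)$ of $1$, while the other terms contribute $O(\omega^4\omega^{-3})$. The same estimate persists until $s_*+\omega^{-3}$.

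For $s\ge s_*$, we have $\operatorname{Re}c\le-\omega^5(s-s_*)/2$. The passage lasts $O(\omega^{-5})$, so
$$r(s)\le2\exp\!\big(-\omega^5(s-s_*)^2/4\big)+O(\omega^6).$$
Thus $r=O(\omega^6)$ after $s_*+\omega^{-3}$. Moreover, $u_j$ varies by $O(\omega^2)$ during the passage. Hence $\xi$ and $S_j$ satisfy $\dot\xi=-\omega^4\xi^2$ and $\dot S_j=i\omega^4u_jS_j$, up to errors $O(\omega^6)$. These equations do not expand distances when $\xi\ge0$, and (5) follows.

**Step 4: the test.** For a large integer $B$, define
$$\begin{aligned}\Gamma={}&\xi^{2d}-\xi^{2d-2}\Big[\big((1-\xi)u_0-6\xi\big)^2+\tfrac1{16}(1-\xi)^2(\kappa u_1-u_2)^2\Big]\\&-(1-\xi)^{2d}P^h(u)^2-B\sum_j|S_j-1|^2 .\end{aligned}$$
Substitute the main terms of (5), and put $\theta_j=u_jt$. This gives
$$\frac{\Gamma}{\xi^{2d}}=1-(\theta_0-6)^2-\frac{(\kappa\theta_1-\theta_2)^2}{16}-P^h(\theta)^2-B(1+t)^{2d}\sum_j|e^{i\theta_j}-1|^2.\tag{6}$$

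Suppose that (6) is positive. Then each $\theta_j$ is within $2B^{-1/2}(1+t)^{-d}$ of some $2\pi n_j$, and $n_0=1$. The gradient of $P^h$ near $\theta$ is $O((1+t)^{d-1})$. For large $B$ we obtain
$$(2\pi)^d|P(n_1,\dots,n_k)|<2,\qquad 2\pi|n_1\kappa-n_2|<5 .$$
Hence $(n_1,n_2)\in\mathcal R$ and $\varepsilon\in U$.

Set
$$A_0=\Gamma-5\cdot4^d(1-\operatorname{Im}c)^2-B'\omega .$$
Outside the passages, the second term dominates $\Gamma\le4^d$. Inside them, (5) applies. For a suitable constant $B'$, it follows that $A_0\le-\omega$ at all times when $\varepsilon\notin U$.

Now let $\varepsilon\in U$. Choose a zero $n$ of $P$ with $|n_1\kappa-n_2|\le1/2$. Choose $t$ so large that $u^*=2\pi(1,n_1,\dots,n_k)/t$ lies in $[-1,1]^{k+1}$. At $\theta=tu^*$, expression (6) is at least $1-(2\pi-6)^2-\pi^2/16>0$.

Starting from any time, wait until $\cos(\arg v_k)=u_k^*$. Do the same successively for $v_{k-1},\dots,v_0$, and finally wait until $\arg c=\pi/2$. The waits change the earlier arguments by $O(\omega)$. After a further time $t\omega^{-4}$, the value of $A_0$ is a fixed positive number plus $O(\omega)$. Hence $\limsup A_0>0$.

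**Step 5: reduction to degree two.** Write (4) as $\dot X=G(X)$ in real coordinates. Introduce a variable $z_\pi$ for every nonconstant monomial $\pi$ in $X$, up to the maximum degree of $G$ and $A_0$. A hat will denote the replacement of monomials by these variables. For $\deg\pi\ge2$, fix a factorization $\pi=X_i\pi'$ and set
$$\dot z_\pi=\sum_j\widehat{\partial_j\pi}\,\widehat G_j-\Lambda\,(z_\pi-z_{X_i}z_{\pi'}).$$
For $\deg\pi=1$, omit the last term. This system has degree at most two, and its initial point is given by the monomials of the initial point of (4).

Identify $X_i$ with $z_{X_i}$, and put $E=\max_\pi6^{-\deg\pi}|z_\pi-\pi(X)|$. While $|X_i|\le3$ and $E\le1$, the upper right derivative of $E$ along a perturbed solution is at most
$$(-\Lambda/2+O(1))E+O(\rho e^{-s/2}),$$
with constants independent of $\Lambda$. For large $\Lambda$, this gives $E=O(\rho e^{-s/2})$.

For small $\rho$, the curve $X$ therefore solves (4) within the errors allowed in Step 2, and the bounds $|X_i|\le3$ and $E\le1$ persist. Moreover, $A=\widehat{A_0}$ differs from $A_0$ by at most $\omega$. A translation moves the initial point to $\mathbf 1$. □

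### B. Embedding the Flow

**Proposition 4.** *From $U$ one can compute a coupled system of ordinary registers of equal weight, a rational polynomial $H(\mathbf x,\kappa)$, an integer $\ell_2$ and $L_1>0$, with the following properties. Attach any further diodes, with additional load at most $L_1$, and put $H^{(\ell)}=H(\mathbf x^{(\ell)},\kappa)$. Then:*

*(i) all activities tend to $x_*$, and $H^{(\ell)}\to0$;*

*(ii) if $\varepsilon\notin U$, then $H^{(\ell)}\le0$ for $\ell\ge\ell_2$;*

*(iii) if $\varepsilon\in U$, there is $c_\varepsilon>0$ such that, for arbitrarily small $h>0$ and arbitrarily late, $H^{(\ell)}\ge c_\varepsilon h$ during at least $c_\varepsilon/h$ consecutive iterations.*

*Proof.* Use registers $0,\dots,K$, with centered activities $a_i$. Define
$$h=-\frac1{K+1}\sum_ia_i,\qquad z_i=-\frac{a_i}h,\qquad g_0=-\sum_{i\ge1}g_i .$$
Thus $z_0$ is determined by $z_1,\dots,z_K$. Apply Proposition 2 with
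$$\varphi_i=-ha_i-\lambda h^2g_i(z),\qquad 0\le\lambda\le\tfrac12 .$$
These are homogeneous quadratic polynomials in $a$. The function $H=hA(z,\kappa)$ is also a polynomial, because $A$ is affine in $z$.

**Start-up.** First let $\lambda=0$, with no further diodes. Realize all the products $a_ja_i$ by the same family of modules. The graph is then invariant under permutations of the registers, so $a_i^{(\ell)}=-h^{(\ell)}$ for all $i$ and $\ell$. By (2), for $\ell\ge3$,
$$h^{(\ell+1)}=h^{(\ell)}-(h^{(\ell)})^3(k_3-k_4h^{(\ell)})-\delta V'(\tilde y)(h^{(\ell-2)})^2,$$
where $\tilde y$ is an intermediate point and $0<V'(\tilde y)<3$.

Fix $\delta$ small enough, with all loads below $L_0/2$. Induction from (3) gives $h^{(\ell)}/2<h^{(\ell+1)}<h^{(\ell)}$ for $\ell\ge3$, and then $h^{(\ell)}\to0$. Given a small $h_0$, we can thus find $\ell_1$ such that, for $\ell_1-4\le\ell\le\ell_1$,
$$0<h^{(\ell)}<h_0,\qquad h^{(\ell)}/2<h^{(\ell+1)}<h^{(\ell)},\qquad\|z^{(\ell)}-\mathbf 1\|<h_0 .\tag{7}$$
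These strict inequalities involve finitely many iterations. They survive if $\lambda>0$ and $L_1$ are small enough, and $h^{(\ell_1)}$ stays bounded below. It is therefore enough to choose $h_0$ independently of $\lambda$.

**Tracking.** We argue by induction on $\ell\ge\ell_1$, assuming that $\|z\|\le Z+1$ and that the first two conditions in (7) hold at earlier times. Consecutive values of $a$ then differ by $O(h^2)$. Removing the delay in $\varphi_i$ costs $O(h^3)$, and $f(a_i)=a_i+O(h^3)$. With $\delta'=\delta V'(1/6)$, we obtain
$$\begin{aligned}h^{(\ell+1)}&=h^{(\ell)}-\delta'(h^{(\ell)})^2+O((h^{(\ell)})^3),\\ z^{(\ell+1)}&=z^{(\ell)}+\delta'\lambda h^{(\ell)}g(z^{(\ell)})+O((h^{(\ell)})^2).\end{aligned}\tag{8}$$
The constants do not depend on $\lambda$ or $h_0$. For small $h_0$, the first equation preserves the conditions on $h$.

Put $s_{\ell_1}=0$ and $s_{\ell+1}=s_\ell+\delta'\lambda h^{(\ell)}$, and interpolate $z$ linearly in $s$. By (8), $h^{(\ell)}\le h_0e^{-s_\ell/(2\lambda)}$. Hence, for a constant $C_0$,
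$$\|\dot z-g(z)\|\le C_0h_0\lambda^{-1}e^{-s/(2\lambda)}.$$
The integral of this bound is $2C_0h_0$. For a small fixed $s_0>0$ and small $h_0$, it follows that $\|z(s)-\mathbf1\|\le\rho$ on $[0,s_0]$. For $s\ge s_0$, the bound is at most $(4C_0h_0/s_0)e^{-s/2}$, uniformly in $\lambda\le1/2$.

Choose $h_0$ so that $4C_0h_0/s_0\le\rho$. Proposition 3 then applies from time $s_0$ on. It gives $\|z\|\le Z$ and closes the induction.

By (8), $h^{(\ell)}\to0$, while $1/h^{(\ell)}$ grows at most linearly. Thus $s_\ell\to\infty$, and we can compute $\ell_2$ with $s_{\ell_2}\ge s_0$. This proves (i) and (ii).

For (iii), the value $A$ exceeds a fixed positive number at arbitrarily late iterations $\ell$. During the next $c_\varepsilon/h^{(\ell)}$ iterations, both $z$ and $\log h$ change by $O(c_\varepsilon)$. It suffices to take $c_\varepsilon$ small. □

### C. Storing the Result

The signal $H^{(\ell)}$ tends to zero in both cases. A latch converts its sign into a change of fixed size. Put $w_1=1/20$ and $w_2=w_1+1/8000$.

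**Proposition 5.** *Consider a latch of any positive weight, with centered activity $w^{(\ell)}$ and load at most $L_0/2$. It can be coupled to the registers of Proposition 4, whatever their common weight, so that the following holds.*

*(i) If $\varepsilon\notin U$, then $w^{(\ell)}\le0$ for all $\ell$, and $w^{(\ell)}\to0$.*

*(ii) If $\varepsilon\in U$, there is an iteration before which $w^{(\ell)}\le w_1$ and after which $w^{(\ell)}\ge w_2$. Moreover, $w^{(\ell)}$ tends to a limit $w_*$ that does not depend on $\varepsilon$.*

*Proof.* Apply Proposition 2 with the input $\delta_LH$. For small $\delta_L$ the loads are admissible, and
$$w^{(\ell+1)}=f_L(w^{(\ell)})+e^{(\ell)}\qquad(\ell\ge3).$$
On $[-x_*,1/5]$, the term $e^{(\ell)}$ has the sign of $H^{(\ell-2)}$, and its magnitude is comparable to $\delta_L|H^{(\ell-2)}|$. We may assume that $|e^{(\ell)}|\le1/8000$.

On this interval $f_L$ is increasing and $R$ is decreasing. We also have $R(w_1)>1/10$ and $R(1/5)<-1/20$. Hence $w^{(\ell)}$ never exceeds $1/5$, and $w^{(\ell)}\ge w_1$ implies $w^{(\ell+1)}\ge w_2$.

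By (3), the orbit without input stays negative. Choose $\delta_L$ so small that $w^{(\ell)}<0$ up to iteration $\ell_2+2$. If $\varepsilon\notin U$, later inputs are nonpositive, so $w^{(\ell)}\le0$ forever.

Let $\varepsilon\in U$, and suppose that $w^{(\ell)}\le w_1$ forever. During a run given by Proposition 4(iii), each step increases $w$ by at least $w^2/10+c'h$, for a fixed $c'>0$. There are $O(h^{-2/3})$ steps with $|w|\ge h^{1/3}$, and $O(h^{-2/3})$ steps with $|w|<h^{1/3}$. This contradicts the length $c_\varepsilon/h$ of the run.

Finally, $e^{(\ell)}\to0$. The lower and upper limits of $w^{(\ell)}$ therefore satisfy $\underline w\ge f_L(\underline w)$ and $\overline w\le f_L(\overline w)$. In case (i), this forces the limit $0$. In case (ii), it forces convergence to the unique root $w_*$ of $R$ in $[w_1,1/5]$. □

## VI. Asymptotic Analysis of the Complete Ensemble

In this section, constants depend only on $q$ and $\tilde q$. Let $m$ be a large integer, and put
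$$\nu=2^{-m},\qquad D=m^8 .$$
Assume that $p\le\nu/D^2$, and that $p$ is small enough for Section IV. Note that $D^{O(1)}\nu\to0$ as $m\to\infty$.

### A. Reading the Latch

**Proposition 6.** *There is a module of size $J=O(m^2)$, attached to the latch by diodes, which sends a message called the seed from a check-node. Up to an error $\nu$ in total variation at each iteration:*

*(i) if $\varepsilon\notin U$, the seed is always $0$;*

*(ii) if $\varepsilon\in U$, there is $\ell_0$ such that the seed is $0$ before $\ell_0$, nonnegative at $\ell_0$, and $Q$ after $\ell_0$.*

*The law of the seed converges, and its limit depends only on whether $\varepsilon\in U$.*

*Proof.* A negative diode, followed by a clipped check with a noise leaf, gives a balanced ternary message of activity $y=\frac34(b_--\sigma(x_*+w))$. We first ignore faults in the nodes that follow.

Feed $Q$ such messages into a shortened node. Its output is nonnegative, with activity $\psi(w)=1-(y/2)^Q\ge1/2$. This function is increasing, and $\psi(w_2)-\psi(w_1)$ is bounded below by a positive constant.

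On nonnegative messages, check-nodes and punctured nodes act as AND and OR gates for the event of being nonzero. Take an AND of $m_0$ copies, followed by an OR of $\lceil3\psi(w_2)^{-m_0}\rceil$ copies. For a bounded $m_0$, the activity is at most $1/10$ when $w\le w_1$, and at least $9/10$ when $w\ge w_2$.

A further AND of two copies, followed by an OR of two copies, reduces either error from $e$ to at most $4e^2$. After $\log_2m+O(1)$ rounds, the error is at most $\nu/(2Q)$ and the size is $O(m^2)$. Adding $Q$ copies, through checks of degree two, gives the value $0$ or $Q$ with error at most $\nu/2$.

All paths in this tree have the same length $T=O(\log m)$. After an initial transient of $T+O(1)$ iterations, the output law is thus a fixed polynomial function of a delayed value of $w$.

To remove the transient, pass the output through a last check. Its other input comes from a shortened leaf, through a chain of punctured nodes and checks of degree two. This input is first $0$ and then $Q$, and we make the chain long enough to outlast the transient.

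The ignored faults have probability $O(Jp)\le\nu/2$. Messages entering through the seed edge do not affect the seed, by the extrinsic rule and Proposition 1(ii). Proposition 5 now gives the result. □

### B. The Code and Its Keys

The *code bits* are transmitted nodes of degree five, with weight $1$. The *code checks* have weight $1/2$, and each has ten edges to code bits and three edges to keys. The *keys* are punctured nodes of weight $3/(2D)$. Each key has $D$ edges to code checks and one edge to a seed module.

**Proposition 7.** *There is a rational $\varepsilon_1\in(0,1/4]$ such that the following holds for all large $m$ and all $\varepsilon\le\varepsilon_1$. The message laws on code and key edges converge. The error probability of a code bit is $\varepsilon+O(\nu)$ at all iterations in case (i) of Proposition 6. Its limit is $O(\nu)$ in case (ii).*

*Proof.* **Silent phase.** While the seed has activity at most $\nu$, the activity $x$ of key messages satisfies
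$$x^{(\ell+1)}\le\nu+D(x^{(\ell)})^2+Dp .$$
Starting from $0$, it stays below $3\nu$. Code checks then send zero with probability $1-O(\nu)$. This gives the error probability in case (i).

**Release.** In case (ii), first consider an ideal run. In this run the keys send $0$ at iteration $\ell_0-1$, no faults occur, and the seeds are exactly as in Proposition 6(ii).

At iteration $\ell_0$, code bits send $\gamma$ and keys send nonnegative messages. At iteration $\ell_0+1$, each check message is ternary. Given that it is nonzero, it is negative with probability at most $10\varepsilon$. A code bit therefore sends a positive message with probability $1-O(\varepsilon)$.

A key sends $Q$ if the last $2\tilde Q$ nonzero check messages in its order of addition are positive. If there are fewer than $2\tilde Q$, it suffices that all of them are positive, since the seed is $Q$. This event also has probability $1-O(\varepsilon)$, uniformly in $D$.

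For $1\le j\le Q$, let $\pi_j$ be the larger of the probabilities that a code bit or a key sends a value below $j$ at iteration $\ell_0+j$. For $j<Q$, a code bit with $\gamma=1$ and inputs at least $j$ sends at least $j+1$. A key sends $Q$ if its last $2\tilde Q$ incoming operands are positive. Thus
$$\pi_{j+1}\le24\tilde Q\,\pi_j+\varepsilon,$$
and $\pi_Q\le C_1\varepsilon$ for a constant $C_1$. These iterations involve a computation tree of size $D^{O(1)}$. The actual run therefore differs from the ideal one with probability $D^{O(1)}\nu$.

**Decoded phase.** Let $u$ be the larger of the probabilities that a code bit or a key sends a value other than $Q$.

Without faults, a code bit sends $Q$ whenever at most one of its four inputs differs from $Q$. Indeed, the sum is at least $2Q-1$ if there is no upper saturation, and at least $\tilde Q-Q-1\ge Q$ otherwise. Similarly, a key sends $Q$ whenever at most one of its last $\tilde Q+3$ incoming operands differs from $Q$. Hence
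$$u^{(\ell+1)}\le C_2(u^{(\ell)}+\nu)^2+\nu$$
for a constant $C_2$.

Choose $\varepsilon_1$ with $2C_1C_2\varepsilon_1\le1/8$. For large $m$, the bound $u\le2C_1\varepsilon_1$ holds after the release and is preserved. It gives $u^{(\ell+1)}\le(u^{(\ell)}+\nu)/4+\nu$, so eventually $u\le3\nu$. The error probability of a code bit is then $O(\nu)$.

**Convergence.** One iteration maps the two laws of variable-to-check messages to new laws, using $O(D)$ incoming messages. In the silent phase, changing one input has no effect unless another key message is nonzero. In the decoded phase, it has no effect unless a gate fails or another input differs from $Q$.

On the convex sets defined by $x\le3\nu$ and by $u\le3\nu$, the map is therefore a contraction in total variation, with constant $O(D^2\nu)$. Since the seed law converges, so do the message laws. □

### C. Proof of Theorem 1

**Assembling the graph.** Attach a seed module to every key. A latch of weight $O(J/D)$ accommodates all their diodes with load at most $L_0/2$. Give the registers of Proposition 4 a weight so small that their nodes and modules have total weight at most $1/D$. Couple them to the latch by Proposition 5, with modules of total node weight at most $1/D$. All nodes other than code bits and code checks then have total weight $O(J/D)$.

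Finally, add two disjoint modules, each of weight $\eta'=\eta/100$. The first is a transmitted leaf on a dead check. The second is a repetition code of length three, with two checks of degree two. Their only purpose is to ensure (c).

**Rate, convergence, (a) and (b).** Choose $m$ large in terms of $\eta$, and then choose $p_0$. Neither choice involves $U$. The nodes outside the regular code have total weight below $\eta/4$, which gives the design rate.

The message laws on all shared edge types converge, by Propositions 4–7. Every other message depends on these laws over finitely many previous iterations. Hence $P_e^{(\infty)}$ exists. Proposition 7 gives (a) and (b).

**Proof of (c).** For $\varepsilon\in U$, the limiting laws of the registers, the latch and the seed do not depend on $\varepsilon$. With this seed law, let $\mathsf A(\varepsilon)$ be the fixed point of the contraction $\Phi(\cdot,\varepsilon)$ of the decoded phase. It is defined on all of $[0,\varepsilon_1]$, and is smooth by the implicit function theorem.

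The map $\Phi$ is affine in $\varepsilon$. We have $\partial_\varepsilon\Phi=O(\nu)$, because $\gamma$ has no effect when all inputs equal $Q$ and no gate fails. The other partial derivatives of order at most two are $D^{O(1)}$. Differentiating $\mathsf A=\Phi(\mathsf A,\varepsilon)$ twice shows that $\mathsf A'$ and $\mathsf A''$ are $D^{O(1)}\nu$. The same bound follows for the first two derivatives of the error probability of a code bit, and of the law sent by a key to its seed module.

Now consider a transmitted node in an auxiliary module. Its error probability lies in $[0,1]$ and is multi-affine in the laws of $O(J)$ channel values and incoming messages. Its first two derivatives are thus $O(J^2)$. Together, these nodes contribute $O(J^3/D)=O(m^{-2})$ to each derivative.

The two extra modules contribute
$$\eta'\big(\varepsilon+3(3\varepsilon^2-2\varepsilon^3)\big),$$
up to a polynomial of degree at most three with coefficients $O(p)$. On $[0,1/4]$, the first two derivatives of this expression are at least $\eta'$. For large $m$, they dominate all other contributions. Dividing by the total transmitted weight proves (c).

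All weights are rational. Every parameter was obtained from computable bounds or from finitely many iterations in rational arithmetic, so the construction is effective. □

## VII. Conclusion

We characterized the decoding regions of a fixed noisy Min-Sum decoder over multi-edge-type ensembles, on an interval of small crossover probabilities above twice the target error rate. They are exactly the effectively open sets, and every left-computable number in that interval is a functional threshold. Three-bit messages are enough. Any general method for locating thresholds, or for certifying that a plateau is permanent, must therefore restrict the ensemble or the decoder.

The ensembles constructed here are not practical codes. They use punctured and shortened bits and some very large degrees, and their weights are tuned to the exact value of $p_a$. The proof also relies on unit scale factor, reliable comparators, the random nesting of saturating adders, and $p_a>0$. It leaves open the noiseless decoder, as well as regular and ordinary irregular ensembles.
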